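# Post-stratified importance sampling with a fixed squared exponential kernel: exact error exponents and divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-stratified importance sampling (PIS) regresses an integrand on the importance ratio $W$ and integrates the fit against the target law of $W$. We analyze PIS with Gaussian process regression on the log-weight scale, using a Gaussian likelihood, a squared exponential kernel and fixed hyperparameters. Suppose that $W$ has a Pareto-type tail of index $k\in(0,1)$ and that its law is known exactly. With $S$ draws, the error is at most $S^{k-1/2+o(1)}$ for each bounded integrand. This order is attained by $(t-W)_+^j$, for every $j$ and a randomly chosen knot $t$. On these integrands PIS is polynomially slower than ordinary importance sampling, and it diverges when $k>1/2$. The lower bound extends to a class of fitted marginals, and to the complete PIS algorithm in a bivariate Gaussian example. Over the unit ball of the reproducing kernel Hilbert space with $\sqrt\beta<1$ times the fitted length scale, the worst-case bias is $S^{k-(1+\beta)/2+o(1)}$. The threshold for consistency is therefore $\beta=2k-1$. The lower bounds come from a determinant inequality which shows that noisy observations do not screen distant points of this Gaussian process from each other.

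**Keywords**: determinantal point process, Gaussian process, heavy tails, importance sampling, poststratification, total positivity

## 1. Introduction

*The task.* We wish to estimate $\mu=\mathbb E_p[h(\theta)]$ from independent draws $\theta_1,\dots,\theta_S\sim q$. Write $W=p(\theta)/q(\theta)$ and $h_s=h(\theta_s)$. Suppose that $\Pr_q(W>w)$ decays like $w^{-1/k}$ with $0<k<1$. For bounded $h$, the Marcinkiewicz–Zygmund law bounds the error of ordinary importance sampling by
$$S^{-r_k+o(1)},\qquad r_k=\min(1/2,\,1-k).$$
When $k>1/2$ the weights have infinite variance, but the estimate is still consistent.

*What is known about post-stratification.* Yao and Tikhonov (2026) propose to fit $m(w)=\mathbb E[h\mid W=w]$ and to integrate the fit $\hat m$ against an estimate of the target law of $W$. Their basic regression is a Gaussian process (GP) with a squared exponential kernel, which they often apply to $\log w$. The method is aimed particularly at $k>1/2$.

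Their Theorem 5 proves consistency when $m$ lies in the reproducing kernel Hilbert space (RKHS) of the kernel and the integral is cut off at an unspecified, slowly growing level. Their Lemma 3 reaches an explicit cutoff, the largest observed weight, by assuming that $\hat m$ stays bounded up to that weight. Neither result gives a rate. We ask whether the boundedness assumption can be dropped, how fast the cutoff can grow, and how far the RKHS assumption can be relaxed.

*Why boundedness is in doubt.* GP regression contracts the empirical $L^2$ norm. For bounded data, this allows a fitted value as large as $\sqrt S$ near the largest weight. The target gives that region mass about $S^{k-1}$, so an error of $S^{k-1/2}$ is not excluded. The calculation looks very pessimistic, especially if $h$ vanishes for all large weights. We show that it gives the true exponent.

*Outline of the results.* For a fixed squared exponential kernel on the log-weight scale and the exact marginal law, we prove the following.

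1. **Bounded integrands.** The error is at most $S^{k-1/2+o(1)}$, and $(t-W)_+^j$ attains this order for a random knot $t$. When $k>1/2$, divergence persists under a cutoff at the largest weight, and under a polynomially growing cutoff with a randomized constant (Theorem 2).
2. **Smooth integrands.** Consistency holds on the RKHS whose length scale is $\sqrt\beta$ times the fitted one if $\beta>2k-1$. It fails on a dense subset of that space if $\beta<2k-1$. For $\beta<\min(1,2k)$, the coverage of the credible intervals can tend to zero (Theorem 3).
3. **The mechanism.** A $2\times2$ minor of the posterior covariance is an average of positive terms, each with an explicit lower bound (Theorem 1). Through this minor, a misfit in the bulk reaches the edge of the data with only subpolynomial loss.

### 1.1. Setting and notation

Let $p$ and $q$ be normalized. We regress on $\log(c+W)$ for a fixed $c\ge0$. The prior has mean zero and kernel $\tau^2\exp(-|\cdot-\cdot|^2/\rho^2)$, and the likelihood is Gaussian with variance $\sigma^2$. The positive numbers $\tau,\rho,\sigma$ are arbitrary but fixed.

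**Assumption A.** Under $q$, the ratio $W$ has a density $q_w$ that is continuous and positive on a half-line $(w_-,\infty)$, and
$$\frac{w\,q_w(w)}{\Pr_q(W>w)}\longrightarrow\frac1k\quad(w\to\infty),\qquad 0<k<1.$$
If $c=0$, then also $\mathbb E_qW^{-\delta}<\infty$ for some $\delta>0$.

The marginal conditions in Theorem 5 of Yao and Tikhonov imply Assumption A.

After rescaling $h$ and $\sigma$, we may take $\tau=1$. Put
$$\kappa=\rho/\sqrt2,\qquad X=\kappa^{-1}\log(c+W),\qquad w(x)=e^{\kappa x}-c.$$
The kernel becomes $K(x,y)=e^{-(x-y)^2/2}$, and we regard $m$ as a function of $x$. Let $F$ and $P$ be the laws of $X$ under $q$ and $p$, so that $dP=w\,dF$. Let $H_\beta$ be the RKHS of $e^{-(x-y)^2/(2\beta)}$, and put $H=H_1$.

Let $C(x,y)$ be the posterior covariance given $X_1,\dots,X_S$. The posterior mean is $\hat m=\sigma^{-2}\sum_sC(\cdot,X_s)h_s$. The fitted marginal, the cutoff and the quadrature rule together define a nonnegative measure $\Pi$, and PIS returns
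$$\hat\mu=\int\hat m\,d\Pi=\sum_{s=1}^S\omega_sh_s,\qquad \omega_s=\frac{v(X_s)}{\sigma^2},\qquad v=\int C(\cdot,y)\,\Pi(dy).\tag{1}$$

Call $\Pi$ *admissible* if it satisfies three conditions.

- **(P1)** It is a function of the order statistics $W_{(1)},\dots,W_{(S-M)}$ and $W_{(S)}$, and of randomness independent of the sample, where $\liminf M/\sqrt S>0$.
- **(P2)** For some fixed $A$, its total mass is at most $S^A$ with probability tending to one.
- **(P3)** For each $\gamma\in(1/2,1)$, it gives $\{S^{k\gamma}\le w\le2S^{k\gamma}\}$ mass at least $S^{k-1}$ with probability tending to one.

The exact law $P$ gives the set in (P3) mass $S^{-(1-k)\gamma+o(1)}$. So $P$ is admissible, as is its restriction to $\{w\le W_{(S)}\}$.

We write $U\preceq U'$ if, for every $\epsilon>0$, we have $U\le S^\epsilon U'$ with probability tending to one. We write $U\doteq U'$ if this holds in both directions. The symbol $\lesssim$ hides a constant. Finally,
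$$L=\log S,\qquad x_*=kL/\kappa,\qquad n_I=SF(I),\qquad\|\phi\|_I=\sup_I|\phi|.$$
The largest observation is $x_*+o_p(L)$. We fix an arbitrary $x_1$ with $w(x_1)>w_-$.

## 2. Proposed construction

We need to bound the posterior covariance from below at two points separated by almost all of the data. This covariance oscillates in sign, so we work with its $2\times2$ minors.

### 2.1. A reverse Cauchy–Schwarz inequality

For increasing $n$-tuples $A$ and $B$, let $K[A,B]=\det\big(K(a_i,b_l)\big)$. This is positive, because the Gaussian kernel is strictly totally positive (Karlin, 1968). Cauchy–Schwarz bounds it above by $(K[A,A]K[B,B])^{1/2}$. There is also a lower bound with no dependence on $n$.

**Lemma 1.** *For all increasing $n$-tuples $A$ and $B$,*
$$K[A,B]\ \ge\ e^{-\|A-B\|^2/2}\,\big(K[A,A]\,K[B,B]\big)^{1/2}.$$

### 2.2. Noisy data do not screen

Let $\mathcal X$ be any finite set of design points, with posterior covariance $C$. For $J\subset\mathcal X$, let $C_J$ be the posterior covariance given *noise-free* observations on $J$. Draw $J$ from the determinantal law
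$$\Pr(J)\propto\sigma^{-2|J|}K[J,J],\qquad K[\emptyset,\emptyset]=1.\tag{2}$$
The points of $J$ cut $[x,y]$ into pieces. Let $\mathcal E_J(x,y)$ be the sum of their squared lengths. For a function of two variables, put
$$\mathcal D[C]=C\,\partial_x\partial_yC-\partial_xC\,\partial_yC.$$

**Theorem 1.** *Let $x<y$ lie outside $\mathcal X$, and put $\Lambda_J=2+|J|+\operatorname{diam}(\mathcal X\cup\{x,y\})$. Then*
$$\mathcal D[C](x,y)\ \ge\ \mathbb E_J\Big[\Lambda_J^{-2}\,e^{-2\mathcal E_J(x,y)}\,C_J(x,x)\,C_J(y,y)\Big].$$

The exponential decay involves only the gaps of $J$. Dense data between $x$ and $y$ make these gaps short, and so weaken the decay. For our designs, $\mathcal E_J=o(\log S)$ even across distances of order $\log S$.

### 2.3. From the covariance to the PIS weights

Integration against $\Pi$ in (1) might still cancel the oscillation. We rule this out by resampling one observation near the edge of the data. The position of that observation has a large effect on the weights in the bulk.

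**Lemma 2.** *Let Assumption A hold and let $\Pi$ be admissible. For any deterministic unit intervals $I=I_S\subset[x_1,x_*/2]$ and deterministic functions $\varphi=\varphi_S$,*
$$\|v-\varphi\|_I\ \succeq\ S^{k-1}n_I^{-1/2}.$$

## 3. Theoretical analysis

### 3.1. Bounded integrands

Let $h_{t,0}=\mathbf 1\{W\le t\}$, and let $h_{t,j}=(t-W)_+^j$ for $j\ge1$. These integrands are bounded and vanish for large weights. For $j\geq1$ they have $j-1$ continuous derivatives in $W$.

**Theorem 2.** *Let Assumption A hold. Fix an integer $j\ge0$, and draw $t$ independently from any Lebesgue density on $(w_-,\infty)$.*

*(i) If $\Pi$ is admissible and $h=h_{t,j}$, then $|\hat\mu-\mu|\succeq S^{k-1/2}$.*

*(ii) If $\Pi=P$, then $|\hat\mu-\mu|\preceq S^{k-1/2}$ for every bounded $h$.*

*(iii) Let $k>1/2$ and $0<\alpha<k$. Put $T_S=US^\alpha$, with $U$ independent and uniform on $[1,2]$. If $\Pi$ is $P$ restricted to $\{w\le T_S\}$ and $h=h_{t,j}$, then*
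$$|\hat\mu-\mu|\succeq T_S^{\,1-1/(2k)}.$$

The random knot yields fixed counterexamples. By Fubini's theorem and a diagonal argument, there is a subsequence of sample sizes along which (i) holds for almost every fixed $t>w_-$. Thus PIS with the exact marginal is consistent for all bounded integrands when $k<1/2$. When $k>1/2$, it is inconsistent for almost every $h_{t,j}$.

*The fit is unbounded.* Let $k>1/2$, and take $\Pi$ to be $LS^{k-1}$ times Lebesgue measure on $[x_*/2,X_{(S)}]$. Part (i) gives
$$\sup_{x_*/2\le x\le X_{(S)}}|\hat m(x)|\succeq S^{1/2}.$$
The boundedness assumption in Lemma 3 of Yao and Tikhonov therefore fails for these bounded integrands.

*Noise and selection.* The lower bounds survive the addition of independent Gaussian noise to $h$. Indeed, $\Pr(|b+Z|\le r)\lesssim r/|b|$ uniformly over centered normal variables $Z$. By a union bound, they also survive any data-driven choice among a fixed finite set of hyperparameters.

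### 3.2. Smooth integrands and uncertainty quantification

Take $\Pi=P$, and put $\nu=\sum_s\omega_s\delta_{X_s}-P$. Given the weights, the bias of PIS is $\nu(m)=\int m\,d\nu$. The posterior law of the integral is normal with mean $\hat\mu$ and variance $V=\iint C\,dP\,dP$.

**Theorem 3.** *Let Assumption A hold, let $\Pi=P$, and fix $0<\beta<1$.*

*(i) The worst-case bias satisfies*
$$\sup_{\|m\|_{H_\beta}\le1}|\nu(m)|\ \doteq\ S^{\,k-(1+\beta)/2}.$$

*(ii) There is a Gaussian law with full support on $H_\beta$ such that an independent draw $m$ from it satisfies $|\nu(m)|\doteq S^{k-(1+\beta)/2}$.*

*(iii) We have $\sqrt V\preceq S^{-r_k}$. If $\operatorname{Var}(h\mid W)$ is bounded, then also $|\hat\mu-\mu-\nu(m)|\preceq S^{-r_k}$.*

With bounded conditional variance, the theorem has three consequences.

- If $\beta>2k-1$, PIS is consistent at a polynomial rate for every $m\in H_\beta$, with no cutoff. For $m\in H$, its error is at most $S^{-r_k+o(1)}$.
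- If $\beta<2k-1$, PIS diverges along a subsequence for a dense set of $m\in H_\beta$. All of these functions are bounded on $\mathbb R$ and entire.
- If $\beta<2k$ and $m$ is drawn as in (ii), the coverage of $\hat\mu\pm z\sqrt V$ tends to zero for every fixed $z$. When $k\ge1/2$, this applies to every $\beta<1$.

## 4. Examples

### 4.1. The complete algorithm on a bivariate Gaussian

Take $q=\mathrm N(0,I_2)$ and $p=\mathrm N(0,(1-k)^{-1}I_2)$. This is the two-dimensional member of the family in Section 4.2 of Yao and Tikhonov. Here $W=(1-k)e^{k\|\theta\|^2/2}$ is exactly Pareto.

Run their Algorithms 1 and 2 in the normalized form, with the GP of Section 1.1. Use the uniform trapezoidal rule with at least $S$ nodes on $[0,W_{(S)}]$. We check that the resulting $\Pi$ is admissible.

Direct differentiation shows that their score statistic equals $-(1+1/k)/W$. Score matching above the threshold $w_0=W_{(S-M)}$ therefore returns exactly the shape $k$ and the scale $kw_0$. The Dirichlet process mixture uses only the bulk weights, so (P1) holds.

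The fitted bulk density is $O(\sqrt S)$, by the bound on the posterior mean inverse scale in the proof of their Theorem 5. Together with $W_{(S)}\doteq S^k$, this gives (P2). Above $w_0\doteq S^{k/2}$, the fitted density is $(1+o_p(1))q_w$, and the mesh tends to zero. This gives (P3).

Theorem 2(i) thus applies to the whole procedure. At $k=3/4$, its error on $(t-W)_+$ is at least $S^{1/4-o(1)}$. The error of ordinary importance sampling is at most $S^{-1/4+o(1)}$.

### 4.2. Leave-one-out cross-validation

The Gaussian leave-one-out example in their Section 4.3 satisfies Assumption A with $k=0.6$. With the exact marginal, PIS has error $S^{0.1+o(1)}$ on $h_{t,j}$, while importance sampling has error at most $S^{-0.4+o(1)}$. The critical length scale in Theorem 3 is $\sqrt{0.2}\,\rho$.

## 5. Discussion

### 5.1. Heuristics from orthogonal expansions

Pollard (1948) showed that Hermite and Laguerre expansions converge throughout $L^s$ of their own weight only when $s=2$. This suggested the threshold $k=1/2$. GP regression resembles a truncated orthogonal expansion, and integration against $P$ is continuous on $L^2(F)$ only when $W$ has finite variance. Our proof cannot use explicit eigenfunctions, because the weight law is general and the design at the edge is sparse and random.

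### 5.2. Relation to other work

Estimator (1) is a kernel ridge estimate of a mean under covariate shift. Hirshberg et al. (2019) prove efficiency for such estimates with compact support, a bounded density ratio and $m$ in the RKHS. Yu and Szepesvári (2012) give upper bounds for kernel mean matching with a bounded ratio and $m$ outside the RKHS. Ma et al. (2023) treat regression functions in the RKHS when the ratio is bounded or square integrable. Theorems 2 and 3 give matching bounds under misspecification, on both sides of square integrability.

Several weaknesses of the Gaussian kernel are known. Platte and Driscoll (2005) analyze its Runge phenomenon in interpolation. Hadji and Szabó (2021) exhibit undercoverage in the white noise model. Stein (2011) discusses the failure of screening for very smooth processes. See also Karvonen and Oates (2026).

Karvonen et al. (2019) use total positivity to study the signs of noise-free quadrature weights. Averaging identities for the law (2) appear in Dereziński et al. (2020), and we use a version for $2\times2$ minors. We have not found Lemma 1 or Theorem 1 in the literature. Our upper bounds compare PIS with a smooth form of truncated importance sampling (Ionides, 2008).

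### 5.3. Is post-stratification at fault?

The loss comes from the regression model. Suppose that we average $h$ within each unit interval $I$ of a partition of the $x$-axis, using zero for empty intervals, and integrate against $P$. For bounded $h$, the mean absolute error is at most a constant times
$$\sum_IP(I)\min(1,n_I^{-1/2})\le S^{-r_k+o(1)}.$$
Plain strata therefore match the rate bound for importance sampling.

### 5.4. Limitations and future work

Our results do not contradict the theorems of Yao and Tikhonov. Nor do they conflict with the Gaussian experiments on $\mathbb E_p\theta_1$ in their Section 4.2, where $m\equiv0$.

We do not treat a length scale tuned over a continuum or shrinking with $S$, a Bernoulli likelihood, or a kernel on the raw weight scale. Condition (P1) excludes same-sample tail fits in general, although it covers Section 4.1. The boundary cases $k=1/2$ and $\beta=2k-1$ remain open. The $o(1)$ terms in our proofs vanish slowly, and we make no claim about the sample size at which divergence becomes visible.

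## Appendix A. Proofs

*Overview.* Sections A.1 and A.2 prove the deterministic inequalities. Section A.3 shows that the functions involved behave locally like polynomials of degree $o(\log S)$. Section A.4 evaluates Theorem 1 for our designs. Sections A.5 and A.6 bound the PIS weights from below and above. The last two sections turn these bounds into error exponents.

We use the orthonormal basis of $H_\beta$ given by Steinwart et al. (2006):
$$e_l(x)=\frac{x^le^{-x^2/(2\beta)}}{\sqrt{\beta^l\,l!}},\qquad l\ge0.$$
By Cauchy–Schwarz, each $u\in H_\beta$ is entire and satisfies $|u(\zeta)|\le\|u\|_{H_\beta}e^{(\operatorname{Im}\zeta)^2/\beta}$.

The function $C_J$ is the reproducing kernel of $H_J=\{u\in H:u|_J=0\}$. The function $C$ is the reproducing kernel of $H$ under the norm
$$\|u\|_{\mathcal X}^2=\|u\|_H^2+\sigma^{-2}\sum_{z\in\mathcal X}u(z)^2.$$

### A.1. Lemma 1

Put $\Psi(A,B)=\log K[A,B]$ and $\mathsf M_{il}=\partial_{a_i}\partial_{b_l}\Psi$. We claim that $\mathsf M$ is doubly stochastic.

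Since $K[A,B]=e^{-\|A\|^2/2-\|B\|^2/2}\det(e^{a_ib_l})$, translating $B$ gives
$$\sum_l\partial_{b_l}\Psi=\sum_ia_i-\sum_lb_l.$$
Hence the rows of $\mathsf M$ sum to one. By symmetry, so do its columns.

Obtain $A'$ from $A$ by slightly increasing $a_i$, and $B'$ from $B$ by slightly increasing $b_l$. The Desnanot–Jacobi identity gives
$$K[A,B]K[A',B']-K[A',B]K[A,B']=K[A\cup A',B\cup B']\,K[A\cap A',B\cap B'].$$
The right side is positive. So the mixed second differences of $\Psi$ are positive, and $\mathsf M_{il}\ge0$.

Let $d=B-A$ and $A_s=A+sd$. Every doubly stochastic matrix satisfies $d^\top\mathsf Md\le\|d\|^2$. Therefore
$$\Psi(A,A)+\Psi(B,B)-2\Psi(A,B)=\int_0^1\!\!\int_0^1d^\top\mathsf M(A_s,A_{s'})\,d\ ds\,ds'\le\|d\|^2.\qquad\square$$

### A.2. Theorem 1

**Lemma 3.** *If $u$ lies in the span of $K(\cdot,z_1),\dots,K(\cdot,z_n)$, then*
$$\|(\cdot-x)u\|_H\le\big(1+n+\max_i|z_i-x|\big)\|u\|_H.$$

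*Proof.* By translation, take $x=0$. Define $\mathsf ae_l=\sqrt l\,e_{l-1}$. Its adjoint $\mathsf a^*$ is multiplication by the variable, and
$$\|\mathsf a^*u\|^2=\|u\|^2+\|\mathsf au\|^2,\qquad\mathsf aK(\cdot,z)=zK(\cdot,z).$$
Apply Gram–Schmidt to the $K(\cdot,z_i)$ to obtain $\phi_1,\dots,\phi_n$. The matrix $T_{il}=\langle\mathsf a\phi_l,\phi_i\rangle$ is upper triangular with diagonal entries $z_i$. Bessel's inequality gives
$$\sum_lT_{il}^2\le\|\mathsf a^*\phi_i\|^2=1+\sum_lT_{li}^2.$$
Summing over $i\le r$ and cancelling common terms leaves $\sum_{i\le r<l}T_{il}^2\le r$. The strictly upper triangular part of $T$ thus has Frobenius norm at most $n$. Hence $\|\mathsf au\|\le(n+\max_i|z_i|)\|u\|$, which proves the lemma. $\square$

**Step 1: averaging over subsets.** Let $\mathbf x=(x,x+\epsilon)$, $\mathbf y=(y,y+\epsilon)$ and $G=K(\mathcal X,\mathcal X)$. Consider
$$\det\begin{pmatrix}K(\mathbf x,\mathbf y)&K(\mathbf x,\mathcal X)\\K(\mathcal X,\mathbf y)&G+\sigma^2\mathrm{Id}\end{pmatrix}.$$
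By the Schur complement formula, this equals $\det(G+\sigma^2\mathrm{Id})\det C(\mathbf x,\mathbf y)$. Expanding first in powers of $\sigma^2$ shows that it also equals
$$\sum_J\sigma^{2(|\mathcal X|-|J|)}K[J,J]\det C_J(\mathbf x,\mathbf y).$$
Thus $\det C(\mathbf x,\mathbf y)=\mathbb E_J\det C_J(\mathbf x,\mathbf y)$. Dividing by $\epsilon^2$ and letting $\epsilon\downarrow0$ gives $\mathcal D[C]=\mathbb E_J\mathcal D[C_J]$.

**Step 2: no cancellation.** For small $\epsilon$, sorting the list $(x,x+\epsilon,J)$ moves two adjacent points together, which is an even permutation. The same holds for $y$. Hence
$$\det C_J(\mathbf x,\mathbf y)=K[A,B]/K[J,J],\qquad A=J\cup\mathbf x,\quad B=J\cup\mathbf y.$$
As $\epsilon\downarrow0$, each nonzero coordinate of $B-A$ becomes a sum of at most two adjacent piece lengths. Each piece occurs twice, so the limit of $\|A-B\|^2$ is at most $4\mathcal E_J(x,y)$. Lemma 1 gives
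$$\mathcal D[C_J](x,y)\ge e^{-2\mathcal E_J(x,y)}\big(\mathcal D[C_J](x,x)\,\mathcal D[C_J](y,y)\big)^{1/2}.$$

**Step 3: the diagonal.** The number $\mathcal D[C_J](x,x)$ is the Gram determinant of the functionals $u\mapsto u(x)$ and $u\mapsto u'(x)$ on $H_J$. For nonzero $u_1,u_2\in H_J$, it is therefore at least
$$\frac{\big(u_1(x)u_2'(x)-u_1'(x)u_2(x)\big)^2}{\|u_1\|_H^2\|u_2\|_H^2}.$$
Take $u_1=C_J(\cdot,x)$ and $u_2=(\cdot-x)u_1$. Lemma 3 gives $\mathcal D[C_J](x,x)\ge\Lambda_J^{-2}C_J(x,x)^2$. The same bound holds at $y$, and the three steps prove the theorem. $\square$

### A.3. Regular designs and local polynomial approximation

Let $f$ be the density of $F$. On $[x_1,\infty)$, its hazard rate is continuous and positive, and it tends to $\kappa/k$. Hence, for $x,y\ge x_1$,
$$f(x)=e^{-\kappa x/k+o(x)},\qquad f(y)\lesssim e^{O(|x-y|)}f(x).\tag{3}$$
In particular, a unit interval at $\gamma x_*+o(L)$ has $n_I=S^{1-\gamma+o(1)}$.

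Fix $B$ so that $F$ and $P$ give $\{|x|>BL\}$ mass at most $S^{-2}$. For $|x|\le BL$, the numbers $e_l(x)^2$ are Poisson probabilities with mean at most $B^2L^2/\beta$. Therefore
$$\sum_{l\ge N_0}e_l(x)^2\le2^{-N_0},\qquad N_0=\lceil6B^2L^2/\beta\rceil.\tag{4}$$

For a design of at most $S$ points, put $F_S=S^{-1}\sum_{z\in\mathcal X}\delta_z$. Call the design *regular* if it lies in $[-BL,BL]$ and, with a fixed large constant,
$$|F_S(E)-F(E)|\lesssim\sqrt{F_S(E)L/S}+L/S\qquad\text{for every interval }E.\tag{5}$$
This implies $F(E)/2-O(L/S)\le F_S(E)\le2F(E)+O(L/S)$.

With probability tending to one, the sample is regular and remains so after the removal of any $L$ or fewer points. This follows from Bernstein's inequality and a union bound over intervals whose endpoints are $i/S$-quantiles of $F$.

Call $\phi$ *tame* if it is entire, real on $\mathbb R$, and satisfies $|\phi(\zeta)|\le S^Ae^{A(\operatorname{Im}\zeta)^2}$ for a fixed $A$. Sums, products and derivatives of tame functions are tame. So are elements of $H_\beta$ with polynomially bounded norm. These include $C(\cdot,y)$ and $\partial_yC(\cdot,y)$, whose norms are at most one, and $v$ under (P2).

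Lemmas 4 and 5 are deterministic. Their estimates are uniform over regular designs, intervals and tame functions with given constants.

**Lemma 4.** *Fix $D>0$ and $\epsilon,\gamma\in(0,1)$. Let $\phi$ be tame, $I$ a unit interval, $\lambda\in\mathbb R$, and $\mathcal X$ regular.*

*(a) $\|\phi'\|_I\le L^2\|\phi-\lambda\|_I+O(S^{-D})$.*

*(b) Suppose $\|\phi-\lambda\|_I\ge S^{-D}$. Apart from a set of measure $o(1)$, the interval $I$ is a union of at most $L$ intervals on which $|\phi-\lambda|\ge S^{-\epsilon}\|\phi-\lambda\|_I$.*

*(c) If $I\subset[x_1,\gamma x_*]$, then $n_I\|\phi\|_I^2\preceq\sum_{z\in\mathcal X\cap I}\phi(z)^2+S^{-D}$.*

*(d) $\big|\int\phi\,d(F_S-F)\big|\preceq S^{-1/2}\|\phi\|_{L^2(F_S)}+S^{-1}\sup_{\mathbb R}|\phi|+S^{-D}$.*

*Proof.* Apply Cauchy's estimate on a circle of radius $\sqrt L$ about the center of $I$. It gives a Taylor polynomial $Q$ of degree $N=O(L/\log L)$ such that $Q$ and $Q'$ approximate $\phi$ and $\phi'$ on $I$ within $S^{-D-2}$.

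Markov's and Remez's inequalities (Borwein and Erdélyi, 1995) state that a nonzero polynomial $Q$ of degree at most $N$ satisfies
$$\|Q'\|_I\le2N^2\|Q\|_I,\qquad\operatorname{Leb}\{x\in I:|Q(x)|\le\delta\|Q\|_I\}\le4\delta^{1/N}.$$
Apply them to $Q-\lambda$. Since $S^{-\epsilon/N}\to0$ and the level sets of $|Q-\lambda|$ have $O(N)$ components, we obtain (a) and (b).

By (3) and (5), the good intervals in (b) contain $\gtrsim n_I$ design points. This proves (c).

For (d), the region $|x|>BL$ contributes at most $S^{-2}\sup|\phi|$. On $[-BL,BL]$, replace $\phi$ by its piecewise polynomial approximation $Q$. Each set $\{\pm Q>y\}$ is a union of $O(L^2)$ intervals. By (5), Cauchy–Schwarz and Chebyshev's inequality, its measures under $F_S$ and $F$ differ by at most a constant times
$$L^3\big\{S^{-1/2}\min(1,\|Q\|_{L^2(F_S)}/y)+S^{-1}\big\}.$$
Integrate over $0<y<\sup|Q|$, splitting the range at $S^{-1}\sup|Q|$. $\square$

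Applying (c) to $u/\|u\|_{\mathcal X}$ gives
$$\|u\|_I\preceq n_I^{-1/2}\|u\|_{\mathcal X}\qquad(u\in H,\ I\subset[x_1,\gamma x_*]).\tag{6}$$

### A.4. Posterior covariance between distant intervals

**Lemma 5.** *Fix $\gamma<1$. Let $\mathcal X$ be regular, and let $I,I'\subset[x_1,\gamma x_*]$ be unit intervals with $I$ to the left of $I'$. Then*
$$\sup_{I\times I'}\mathcal D[C]\succeq(n_In_{I'})^{-1},\qquad\sup_{I\times I'}|C|\doteq(n_In_{I'})^{-1/2}.$$

*Proof.* The upper bound on $|C|$ follows from (6). The lower bound follows from the first assertion and Lemma 4(a), applied in each variable. It remains to prove the first assertion.

All probabilities in this proof refer to $J$. The law (2) has marginal kernel
$$\mathsf H=G(G+\sigma^2\mathrm{Id})^{-1}=\sigma^{-2}C(\mathcal X,\mathcal X).$$
By standard properties of determinantal processes (Kulesza and Taskar, 2012),
$$\mathbb E|J|=\operatorname{tr}\mathsf H,\qquad\Pr(J\cap E=\emptyset)=\det(\mathrm{Id}-\mathsf H_E)\le e^{-\operatorname{tr}\mathsf H_E},\tag{7}$$
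where $\mathsf H_E$ is the submatrix indexed by $\mathcal X\cap E$.

**Step 1: $J$ is small.** By (4), $G$ is the sum of a positive semidefinite matrix of rank at most $N_0$ and one of trace at most $S2^{-N_0}$. Hence $\mathbb E|J|\le N_0+\sigma^{-2}S2^{-N_0}=O(L^2)$. With probability tending to one, $\Lambda_J\le L^3$ throughout $I\times I'$.

**Step 2: its gaps are short.** We first show that
$$\inf_{x\in[x_1,\gamma x_*]}Sf(x)C(x,x)\longrightarrow\infty.\tag{8}$$
Fix $n$, and put $u(y)=e^{-(y-x)^2/2}\cos^n(y-x)$. The Taylor coefficients of $\cos^n$ are bounded by $n^l/l!$, so $\|u\|_H^2\le e^{n^2}$. The function $u^2$ is log-concave between consecutive zeros. Its level sets in $[-BL,BL]$ therefore have $O(L)$ components, and (5) gives
$$\sum_{z\in\mathcal X}u(z)^2\le2S\int u^2\,dF+O(L^2).$$

Next, $\int u^2dF\le\delta_nf(x)$ for all $x\ge x_1$, with $\delta_n\to0$. On $\{y\ge x_1\}$, this follows from (3) and dominated convergence. On $\{y<x_1\}$, we have $e^{-(y-x)^2}\lesssim f(x)$. Also, $\int\cos^{2n}(y-x)\,dF(y)$ tends to zero uniformly in $x$, by periodicity and Dini's theorem.

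Since $u(x)=1$,
$$C(x,x)^{-1}\le\|u\|_{\mathcal X}^2\le e^{n^2}+2\sigma^{-2}\delta_nSf(x)+O(L^2).$$
Here $Sf(x)\ge S^{1-\gamma-o(1)}$. Letting $S$ and then $n$ tend to infinity proves (8).

Fix $\delta>0$. Split any interval $E\subset[x_1,\gamma x_*]$ of length at least $\delta$ into cells with lengths in $[\delta,2\delta]$. Applying (3), (5) and (8) to each cell gives $\operatorname{tr}\mathsf H_E\ge\Gamma_S\operatorname{Leb}(E)$, where $\Gamma_S\to\infty$.

Let $g(x)$ be the length of the piece of $[x_1,\gamma x_*]$ that contains $x$. By (7), $\Pr(g(x)>2r)\le2e^{-\Gamma_Sr}$ for $r\ge\delta$. Thus $\mathbb Eg(x)\le2\delta+4/\Gamma_S$. Since $\delta$ is arbitrary,
$$\mathbb E\,\mathcal E_J(x_1,\gamma x_*)=\int_{x_1}^{\gamma x_*}\mathbb Eg(x)\,dx=o(L).$$
So, with probability tending to one, $e^{-2\mathcal E_J(x,y)}\ge S^{-o(1)}$ on $I\times I'$. By (7), $J$ also meets both $I$ and $I'$ with probability tending to one.

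**Step 3: the conditional variances are not too small.** For $z\notin J'$, the law (2) satisfies
$$\Pr(J=J'\cup\{z\})=\sigma^{-2}C_{J'}(z,z)\Pr(J=J').$$
Sum over $J'$ and over the $O(n_I)$ design points in $I$. The probability that some $z\in J\cap I$ has $C_{J\setminus z}(z,z)<1/(Ln_I)$ is then $O(1/L)$.

Outside the exceptional events, choose $z\in J\cap I$ and put
$$u=\frac{(\cdot-z)\,C_{J\setminus z}(\cdot,z)}{L^3\,C_{J\setminus z}(z,z)^{1/2}}.$$
Then $u\in H_J$, and $\|u\|_H\le1$ by Lemma 3. Also $u'(z)\succeq n_I^{-1/2}$. Lemma 4(a,b) now gives
$$\int_IC_J(x,x)\,dx\ge\int_Iu(x)^2\,dx\succeq n_I^{-1}.$$
The same holds on $I'$. Integrate Theorem 1 over $I\times I'$, and keep only the sets $J$ for which all three steps succeed. $\square$

### A.5. Lemma 2

Fix $\eta\in(0,1/4)$. Put $y_0=(1-\eta)x_*$ and $\ell=\lceil L^{2/3}\rceil$. Divide $Z=[y_0-\ell,y_0+\ell]$ into $2\ell$ unit cells. Each cell has expected count $S^{\eta+o(1)}$.

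**Step 1: conditioning.** Let $Y_i$ be the observation with the smallest index in cell $i$. Condition on the cell memberships, on all other observations, and on the external randomness. The $Y_i$ are then independent, and their densities are uniformly bounded by (3).

With probability tending to one, every cell is occupied, fewer than $M$ observations exceed $y_0-\ell$, and some observation exceeds $y_0+\ell$. By (P1), $\Pi$ then does not depend on the $Y_i$. We may also assume the bounds in (P2) and (P3), and that the design $\mathcal X_0$ without the $Y_i$ is regular. Let $C_0$ and $v_0$ be the versions of $C$ and $v$ for $\mathcal X_0$.

**Step 2: $v_0$ is large near the edge.** The reproducing property gives
$$\int K(y_0,y)\,\Pi(dy)=\langle v_0,K(\cdot,y_0)\rangle_{\mathcal X_0}=v_0(y_0)+\sigma^{-2}\sum_{z\in\mathcal X_0}v_0(z)K(y_0,z).$$
The left side is $\gtrsim S^{k-1}$ by (P3). By (P2), the points outside $Z$ contribute at most $S^{O(1)}e^{-\ell^2/2}$. Hence
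$$b:=\sup_Z|v_0|\succeq S^{k-1-\eta}.$$
Choose a cell $I'$ with $\|v_0\|_{I'}=b$, and put $a=(n_IS^\eta)^{-1/2}$.

**Step 3: restoring the removed points.** The Gaussian update formula is
$$v(x)=v_0(x)-C_0(x,\mathbf Y)\big(\sigma^2\mathrm{Id}+C_0(\mathbf Y,\mathbf Y)\big)^{-1}v_0(\mathbf Y).$$
By (6), $|C_0|\preceq S^{-\eta}$ on $Z\times Z$ and $|C_0|\preceq a$ on $I\times Z$. Put $\Phi(x,y)=C_0(x,y)v_0(y)$. Uniformly for $x\in I$,
$$v(x)=v_0(x)-\sigma^{-2}\sum_i\Phi(x,Y_i)+O\big(S^{-\eta+o(1)}ab\big).\tag{9}$$

**Step 4: one point has a large effect.** We have $\mathcal D[\Phi]=v_0(y)^2\mathcal D[C_0]$. By Lemma 5, some $x\in I$ satisfies $\|\mathcal D[C_0](x,\cdot)\|_{I'}\succeq a^2$. Apply Lemma 4(b) to this function and to $v_0$. Their good sets intersect, so
$$\sup_{I\times I'}|\mathcal D[\Phi]|\succeq a^2b^2.$$
On the other hand, $|\Phi|\preceq ab$ on $I\times I'$. Lemma 4(a) in the variable $x$ gives
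$$\sup_{I\times I'}|\mathcal D[\Phi]|\preceq ab\,\Big(\sup_{I\times I'}|\partial_y\Phi|+S^{-D}\Big).$$
Thus some $x'\in I$, chosen without reference to the $Y_i$, satisfies $\|\partial_y\Phi(x',\cdot)\|_{I'}\succeq ab$. By Lemma 4(a) again,
$$\inf_{\lambda\in\mathbb R}\|\Phi(x',\cdot)-\lambda\|_{I'}\succeq ab.$$

Now condition also on all the $Y_i$ outside $I'$. The remaining one has a bounded density. Lemma 4(b) and (9) give
$$|v(x')-\varphi(x')|\succeq ab\succeq S^{k-1-3\eta/2}n_I^{-1/2}.$$
Since $\eta$ is arbitrary, the lemma follows. $\square$

### A.6. An upper bound on the PIS weights

From now on, $\mathcal X$ is the full sample. Define a smoothly truncated importance ratio, and the corresponding residual, by
$$w_*(x)=\frac1{\sqrt{2\pi}}\int_{-L^2}^{x_*}K(x,y)\big(e^{\kappa y-\kappa^2/2}-c\big)\,dy,\qquad\tilde v=v-\frac{\sigma^2}{S}w_*.$$
The same integral over $\mathbb R$ equals $w(x)$. Hence $w-w_*$ is smaller than every power of $S$ on $[-BL,\,x_*-L^{2/3}]$. The triangle inequality and (3) give
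$$\|w_*\|_H\lesssim S^k,\qquad|w_*(x)|\le e^{\kappa x}+c,\qquad\int|w-w_*|\,dF\preceq S^{k-1}.\tag{10}$$
Put $\nu_*=w_*F_S-P$, so that
$$\nu=\sigma^{-2}\sum_s\tilde v(X_s)\delta_{X_s}+\nu_*.\tag{11}$$

**Lemma 6.** *If $\Pi=P$, then $\|\tilde v\|_{\mathcal X}\preceq S^{k-1}$ and $\sum_s|\tilde v(X_s)|\preceq S^{k-1/2}$.*

*Proof.* Let $\|u\|_{\mathcal X}\le1$. Since $\langle v,u\rangle_{\mathcal X}=\int u\,dP$,
$$-\langle\tilde v,u\rangle_{\mathcal X}=\frac{\sigma^2}{S}\langle w_*,u\rangle_H+\int u(w_*-w)\,dF+\int uw_*\,d(F_S-F).$$
The first two terms are $\preceq S^{k-1}$ in absolute value, by (10). For the third, $\sup|uw_*|\lesssim S^k$ and $\|uw_*\|_{L^2(F_S)}\lesssim S^{k-1/2}$. Lemma 4(d) gives the same bound, uniformly in $u$. This proves the first assertion. The second follows by Cauchy–Schwarz. $\square$

### A.7. Theorem 2

**Part (ii).** Write
$$\hat\mu-\mu=\sigma^{-2}\sum_s\tilde v(X_s)h_s+\Big(S^{-1}\sum_sw_*(X_s)h_s-\mu\Big).$$
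Lemma 6 bounds the first term. By (10), the second has mean at most $S^{k-1+o(1)}$ in absolute value and standard deviation $O(S^{k-1/2})$.

**From large weights to large errors.** Fix a unit interval $I=[x_0,x_0+1]\subset[x_1,\infty)$, and put $R=S\|\tilde v\|_I$. Let $\Delta_j(t)$ be the error for $h_{t,j}$. Suppose that $R\ge S^{-1/2+\delta}$ for a fixed $\delta\in(0,1/2)$. We claim that, for $0<\epsilon<\delta/2$,
$$\operatorname{Leb}\{t\in w(I):|\Delta_j(t)|\le S^{-2\epsilon}R\}=o(1).\tag{12}$$

For $x\in I$,
$$\Delta_0(w(x))-\Delta_0(w(x_0))=\sigma^{-2}S\int_{(x_0,x]}v\,dF_S-\int_{x_0}^xw\,dF.$$
Integrate by parts, and use (5) and Lemma 4(a). Replacing $F_S$ by $F$ then changes the right side by at most
$$S^{1/2+o(1)}\big(\|\tilde v\|_I+S^{-1}\big)\le S^{-\delta+o(1)}R.$$
Replacing $w$ by $w_*$ costs less still, and leaves $\sigma^{-2}S\int_{x_0}^x\tilde v\,dF$.

For $j\geq1$ we have $\Delta_j(t)=j\int_0^t\Delta_{j-1}$. It follows that on $w(I)$,
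$$\Delta_j=A_j+O\big(S^{-\delta+o(1)}R\big),\qquad A_j^{(j+1)}(t)=j!\,\sigma^{-2}S\,\tilde v(w^{-1}(t))\,q_w(t).$$
By Lemma 4(b), $|A_j^{(j+1)}|\gtrsim S^{-\epsilon}R$ on at most $L$ intervals that cover $w(I)$ up to measure $o(1)$.

We use the following sublevel set estimate (Carbery et al., 1999): if $|A^{(n)}|\ge\lambda$ on an interval, then the subset where $|A|\le r$ has measure $O_n((r/\lambda)^{1/n})$. It bounds the left side of (12) by $o(1)+O(LS^{-\epsilon/(j+1)})$. This proves the claim.

**Part (i).** Lemma 2 with $\varphi=\sigma^2w_*/S$ gives $R\succeq S^{k-1/2}$. So (12) applies with $\delta=k/2$. Since $x_1$ was arbitrary, finitely many intervals $w(I)$ carry all but an arbitrarily small part of the law of $t$. That law is absolutely continuous, which proves (i).

**Part (iii).** Put $\gamma=\alpha/k$. The cutoff $y=w^{-1}(T_S)$ has a bounded density. It is supported on a bounded number of unit intervals $I'$ located at $\gamma x_*+O(1)$. For each of them, Lemma 5 gives an $x'\in I$, independent of the cutoff, with
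$$\|C(x',\cdot)\|_{I'}\succeq S^{-1+\gamma/2}.$$
As a function of $y$, the quantity $\tilde v(x')$ has derivative $C(x',y)w(y)f(y)$. On $I'$ we have $wf=S^{-(1-k)\gamma+o(1)}$. Lemma 4(b) and the sublevel set estimate with $n=1$ give
$$R\succeq S^{\gamma(k-1/2)}\doteq T_S^{1-1/(2k)}.$$
Apply (12) as in part (i). $\square$

### A.8. Theorem 3

Let $b_\beta$ be the supremum in part (i). In terms of Fourier transforms, with constants depending only on $\beta$,
$$b_\beta^2\propto\int e^{-\beta\xi^2/2}|\mathcal F\nu(\xi)|^2d\xi,\qquad\|u\|_{H_\beta}^2\propto\int e^{\beta\xi^2/2}|\mathcal Fu(\xi)|^2d\xi.\tag{13}$$

**Part (i), upper bound.** For $u\in H$, we have $\nu(u)=-\langle v,u\rangle_H$. Lemma 6 and (10) therefore give $b_1\preceq S^{k-1}$.

Fix $\beta_0\in(0,\beta)$. The unit ball of $H_{\beta_0}$ consists of tame functions bounded by one on $\mathbb R$. So (10), (11), Lemma 4(d) and Lemma 6 give $b_{\beta_0}\preceq S^{k-1/2}$. Hölder's inequality in (13) yields
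$$b_\beta\lesssim b_{\beta_0}^{1-\vartheta}b_1^\vartheta\preceq S^{k-(1+\vartheta)/2},\qquad\vartheta=\frac{\beta-\beta_0}{1-\beta_0}.$$
Let $\beta_0\downarrow0$.

**Part (i), lower bound.** Choose $\eta\in(0,k/2)$ so small that $\beta_1=1/(1+\eta)$ exceeds $\beta$. Put
$$I=[\eta x_*,\eta x_*+1],\qquad\chi(x)=e^{-\eta(x-\eta x_*)^2/2},\qquad u=\chi\tilde v.$$

The product of two RKHS functions lies in the RKHS of the product kernel, with norm at most the product of their norms (Aronszajn, 1950). Since $\|\chi\|_{H_{1/\eta}}=1$, Lemma 6 gives $\|u\|_{H_{\beta_1}}\preceq S^{k-1}$.

Within distance $L^{2/3}$ of $I$, we have $|\tilde v|\preceq S^{k-1}n_I^{-1/2}$ by (6), and $|w_*|\preceq S^{k\eta}$. Beyond that distance, $\chi$ is smaller than every power of $S$, both uniformly and in $L^2(dx)$. Hence $\|u\|_{L^2(dx)}\preceq S^{k-1}n_I^{-1/2}$. Hölder's inequality in (13) gives
$$\|u\|_{H_\beta}\preceq S^{k-1}n_I^{-(1-\beta/\beta_1)/2}.\tag{14}$$

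The same local bounds and Lemma 4(d) give
$$|\nu_*(u)|\preceq S^{k-2+\eta(k+1/2)},$$
which is polynomially smaller than $S^{2k-2}$. The other part of (11) is a sum of nonnegative terms. By Lemma 4(c) and Lemma 2,
$$\sum_s\chi(X_s)\tilde v(X_s)^2\succeq n_I\|\tilde v\|_I^2\succeq S^{2k-2}.$$
Dividing by (14), we obtain
$$b_\beta\succeq S^{\,k-1+(1-\eta)(1-\beta/\beta_1)/2}.$$
Let $\eta\downarrow0$.

**Part (ii).** Take $m=\sum_{l\ge0}(l+1)^{-1}\xi_le_l$, with independent standard normal $\xi_l$. This law has full support on $H_\beta$, and the upper bound follows from part (i).

Given the design, $\nu(m)$ is centered normal with variance $\sum_l(l+1)^{-2}\nu(e_l)^2$, whereas $b_\beta^2=\sum_l\nu(e_l)^2$. By Minkowski's inequality and (4),
$$\Big(\sum_{l\ge N_0}\nu(e_l)^2\Big)^{1/2}\le S^{O(1)}2^{-N_0/2}+S^{-2}=o_p(b_\beta).$$
The conditional variance is thus at least $(1-o_p(1))N_0^{-2}b_\beta^2$. Since $N_0=O(L^2)$, we get $|\nu(m)|\succeq b_\beta$.

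**Part (iii).** By (3) and (10), $\int w_*^2\,dF\preceq S^{(2k-1)_+}$. Markov's inequality gives the same bound for $F_S$. Lemma 6 then yields
$$V=\|v\|_{\mathcal X}^2\preceq S^{2k-2}+S^{-1+(2k-1)_+}\lesssim S^{-2r_k}.$$
Given the weights, $\hat\mu-\mu-\nu(m)=\sum_s\omega_s(h_s-m(X_s))$ has mean zero and variance $\lesssim\sum_s\omega_s^2\le V/\sigma^2$. Chebyshev's inequality completes the proof. $\square$
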